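# Hardness of Predictive Monitoring over Fixed Synchronization Skeletons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive monitoring asks if an observed execution of a concurrent program can be reordered to violate a specification. For regular specifications and trace equivalence, the classical algorithm visits every ideal of the causal order. Ang and Mathur showed that its worst-case running time is optimal under the Strong Exponential Time Hypothesis (SETH), using threads that never synchronize. In this paper, we ask if synchronization can allow a better algorithm. We fix the causal order, which we call the *skeleton*, and let the input only attach a tag from a fixed finite set to each event.

We construct one star-free specification over twelve tags with the following property. Under SETH, there is no efficiently constructible family of skeletons on which it can be monitored in time $O(I^{1-\epsilon}/(\log(k+1))^k)$, where $I$ is the number of ideals, $k$ is the number of threads and $\epsilon>0$. The classical algorithm thus has the optimal exponent on *every* such family with $n$ events and $o(\log n/\log\log\log n)$ threads.

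This threshold is exact. For every $c>0$, we give skeletons with $(c+o(1))\log n/\log\log\log n$ threads and $n^{1+c+o(1)}$ ideals on which every fixed regular specification over the tags can be monitored in linear time. Finally, for a constant number of threads, we prove an unconditional $\Omega(I^{1-\epsilon})$ lower bound for monotone circuits on every skeleton.

## 1 Introduction

A concurrency bug may show up in only a few interleavings. Predictive monitors compensate for this by checking a specification against many reorderings of the one execution they observe. Under Mazurkiewicz's trace equivalence, these reorderings are the linearizations of the causal order. When the specification is regular, one can search them by dynamic programming over the *ideals* (consistent cuts) of this order [Bertoni et al. 1989; Avellone and Goldwurm 1998]. For $n$ events and a constant number $k$ of threads, there are $O(n^k)$ ideals.

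Ang and Mathur [2024a, Theorem 3.2] proved that the exponent $k$ cannot be improved under SETH, even for star-free specifications. They then escaped this bound by restricting the *specification*, to pattern languages. Their proof suggests a second escape, namely restricting the *execution*. The threads in their hard instances never synchronize, whereas real threads pass through barriers, queues and locks.

Consider, for example, a producer and a consumer that share a buffer of capacity $w$. Their events are ordered by program order and by $p_i<c_i<p_{i+w}$. Run two such pairs side by side, with $n/4$ events per thread and $w=\lceil\sqrt n\rceil$. This order has $\Theta(n^2w^2)=\Theta(n^3)$ ideals, so the $n^4$ lower bound does not apply. We could plant the instance of Ang and Mathur in pairwise concurrent stretches of some of the threads. However, the product of the lengths of such stretches is $O(n^2)$. Can a monitor tailored to this pipeline run in quadratic time? More generally, is there any way of synchronizing threads that lets a monitor skip most of the ideals?

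We formalize this question by fixing the causal order, or *skeleton*. The input attaches a *tag* to each event, and the specification reads the tags. The monitor may be designed for the skeleton and may preprocess it. Write $I$ for the number of ideals and put
$$\gamma(k)=(\log(k+1))^k .$$

Our main result is that, under SETH, a single star-free specification $L_\star$ cannot be monitored in time $O(I^{1-\epsilon}/\gamma(k))$ on any efficiently constructible family of skeletons (Theorem 3.1). For the pipeline above, the optimal exponent is therefore 3. Unlike the languages of Ang and Mathur, $L_\star$ does not depend on the number of threads. The bound also applies to more permissive reorderings, such as reads-from equivalence. Under a non-uniform version of SETH, it holds for all but finitely many individual skeletons (Theorem 3.2). For monotone circuits and constant $k$, it holds without any hypothesis (Theorem 3.3).

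The factor $\gamma(k)$ is necessary: it cannot be replaced by $\gamma(k)^{1-\delta}$ for any $\delta>0$ (Theorem 7.1). Under SETH, and for specifications that read only tags, we thus obtain a threshold. Enumerating ideals has the optimal exponent on every constructible family with $o(\log n/\log\log\log n)$ threads. This fails at every constant multiple of $\log n/\log\log\log n$.

Section 2 sets up the model, and Section 3 states the lower bounds. Sections 4 and 5 develop their two ingredients, an embedding theorem for partial orders and the language $L_\star$. Section 6 combines them, and Section 7 gives the matching example. Related work and open questions appear in Sections 8 and 9.

## 2 Preliminaries

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

**Executions and Skeletons.** An execution over a concurrent alphabet $\Sigma$ induces a partial order on its events. The linearizations of this order are the trace equivalent executions [Mazurkiewicz 1987], and the events of each thread form a chain. We retain only this information.

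**Definition 1 (Skeleton).** A skeleton $P$ is a finite partial order $(E,\le)$, together with a partition of $E$ into $k\ge1$ nonempty chains, called threads. We write $n=|E|$.

For a finite set $\Gamma$ of tags, a *tagging* is a map $\tau:E\to\Gamma$. Given $L\subseteq\Gamma^*$, the *predictive monitoring problem over $P$* takes $\tau$ as input and asks if the tags of some linearization of $P$ spell a word of $L$. When $P$ comes from an execution over $\Sigma$, this is a special case of predictive trace monitoring over $\Sigma\times\Gamma$, with independence determined by the first component.

We will use the following fact, which is essentially Lemma 5.1 of Ang and Mathur [2024a].

**Proposition 2.1.** *A list of distinct events in which no event is below an earlier one is a subsequence of a linearization.*

To see this, process the listed events in turn. For each, output its remaining predecessors in a valid order, and then the event itself. Finally, output all remaining events in a valid order.

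**Ideals.** An ideal is a downward closed set. We write $I(Z)$ for the number of ideals of a partial order $Z$. It equals the number of antichains, including the empty one. For the skeleton under discussion, we write $I=I(P)$ and $M=\log I$. Observe that $I>n$.

Fix an automaton for $L$. The classical algorithm computes, for each ideal $X$ and state $x$, whether some linearization of $X$ reaches $x$:
$$g(X,x)=\bigvee_{e\in\max X}\ \bigvee_{x'\xrightarrow{a}x} g(X\setminus\{e\},x')\wedge[\tau(e)=a]. \tag{1}$$
Here $g(\varnothing,x)$ holds iff $x$ is initial. Evaluating (1) takes time $O(kI)$ once the lattice of ideals is available. Building the lattice from vector timestamps takes time $I\cdot(k\log n)^{O(1)}$.

**Predictors.** Our lower bounds hold for an easier promise problem. A tagging is *positive* if some linearization of $P$ spells a word of $L$. It is *negative* if no interleaving of prefixes of the threads does so, even ignoring the order between threads. A *predictor* accepts positive taggings and rejects negative ones.

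Every algorithm for predictive monitoring over $P$ is a predictor. So is every algorithm for a notion of reordering that contains trace equivalence and preserves program order. This includes correct reorderings [Smaragdakis et al. 2012] and strong trace prefixes [Ang and Mathur 2024b].

A predictor runs on a RAM with $O(\log I)$-bit words, has random access to $\tau$, and may err with probability $1/3$. Before seeing $\tau$, it may preprocess $P$ in deterministic time $I^{O(1)}$. We do not charge for this time.

**Definition 2 (Constructible Family).** A family of skeletons is constructible if some algorithm, given an integer $x\ge2$, outputs in time $x^{O(1)}$ a member with $x\le I\le x^{O(1)}$.

For example, the prefixes of an infinite execution form a constructible family if the order on the first $n$ events can be computed in time $n^{O(1)}$. This is because appending an event at most doubles $I$.

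**Complexity Theoretic Conjectures.** SETH states that for every $\delta>0$ there is a $q$ such that no randomized algorithm decides $q$-SAT on $N$ variables in time $O(2^{(1-\delta)N})$ [Impagliazzo and Paturi 2001]. By *non-uniform SETH* we mean the following statement: for every $\delta>0$ there is a $q$ such that, for all sufficiently large $N$, $q$-SAT on $N$ variables has no circuit of size $2^{(1-\delta)N}$. Circuits have fan-in two, and their size counts all nodes.

We use two published results.

**Theorem 2.1 (Sparsification [Impagliazzo et al. 2001; Impagliazzo and Paturi 2001]).** *For all $q$ and $\delta>0$, there is a $c$ with the following property. In time $2^{\delta N}N^{O(1)}$, a $q$-CNF on $N$ variables can be written as a disjunction of at most $2^{\delta N}$ $q$-CNFs, in each of which every variable occurs in at most $c$ clauses.*

**Theorem 2.2 ([Alon and Boppana 1987]).** *For fixed $s\ge3$, monotone circuits that detect an $s$-clique in a graph on $v$ vertices have size $\Omega(v^s/\log^s v)$.*

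## 3 Hardness of Predictive Monitoring over a Skeleton

All our lower bounds concern one star-free language $L_\star$ over a set $\Gamma$ of twelve tags, defined in Section 5.

**Theorem 3.1.** *Assume SETH. For every constructible family and every $\epsilon>0$, no predictor for $L_\star$ runs in time $O(I^{1-\epsilon}/\gamma(k))$ on the skeletons of the family.*

If $k=o(\log n/\log\log\log n)$, then $\gamma(k)=n^{o(1)}$. Since $I>n$, we obtain the following.

**Corollary 3.1.** *Assume SETH. On every constructible family with $k=o(\log n/\log\log\log n)$, predictive monitoring against $L_\star$ can be solved in time $I^{1+o(1)}$, and cannot be solved in time $O(I^{1-\epsilon})$ for any $\epsilon>0$.*

A constant number $k$ of unsynchronized threads of equal length have $\Theta(n^k)$ ideals. This special case recovers the lower bound of Ang and Mathur. A stronger hypothesis removes the need for constructibility.

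**Theorem 3.2.** *Assume non-uniform SETH. For every $\epsilon>0$, only finitely many skeletons have a predictor for $L_\star$ that is a circuit of size at most $I^{1-\epsilon}/\gamma(k)$.*

For our unconditional bound, replace $[\tau(e)=a]$ in (1) by an input bit $y_{e,a}$, read as "tag $a$ is allowed at $e$". The recurrence becomes a monotone circuit of size $O(kI)$. For $L=L_\star$, it computes the function
$$f_P(y)=1\iff\text{some tagging allowed by } y \text{ is positive}.$$

**Theorem 3.3.** *Fix $k$ and $\epsilon>0$. For every skeleton $P$ with $k$ threads, every monotone circuit for $f_P$ has size $\Omega(I^{1-\epsilon})$. The implied constant depends only on $k$ and $\epsilon$.*

### 3.1 Overview of the Proofs

As in the reduction from SAT to orthogonal vectors [Williams 2005], we divide the variables of a formula among the threads. We cut each thread into blocks, and each block encodes an assignment to the variables of its thread. The specification picks one block per thread and checks that, together, they satisfy the formula.

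The skeleton only lets the specification combine blocks that are pairwise concurrent. We therefore fill the blocks at random. We then show that one call to the predictor is worth about $I/\gamma(k)$ random guesses of a satisfying assignment.

Three obstacles arise. First, concurrency of single events is not enough, because an event holds only one tag. We need long concurrent blocks. Second, the number of variables that a thread can hold depends on how it synchronizes with the others, and some threads must be left unused. Section 4 handles these two obstacles. Third, a fixed automaton cannot tell threads apart. In Section 5, the threads therefore address one another through named messages. The names have logarithmic length, and this is the source of $\gamma(k)$.

## 4 Finding Concurrent Blocks

Consider a partial order that is partitioned into chains, some possibly empty. A *segment* is a nonempty set of consecutive elements of one chain. Two sets are *concurrent* if every element of one is incomparable with every element of the other. A set $Z$ is *convex* if $x\le y\le z$ and $x,z\in Z$ imply $y\in Z$.

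**Definition 3 (Cell System).** A cell system of length $D$ is a set $Q$ of pairwise disjoint segments, called cells, each with $D$ elements. It comes with a partial order $\preceq$ such that $\kappa\preceq\kappa'$ whenever $e\le e'$ for some $e\in\kappa$ and $e'\in\kappa'$.

Cells need not cover the skeleton. The cells of each thread form a $\preceq$-chain.

**Definition 4 (Blocks and Selections).** Let $Q$ be a cell system and $\mathbf b=(b_1,\dots,b_k)$ a vector of nonnegative integers with sum $b$. Thread $i$ is *active* if $b_i>0$. We cut its chain of cells, from the beginning, into *blocks* of $b_i$ cells, and discard any remainder. A *selection* consists of one block from each active thread. It is *concurrent* if its blocks are pairwise concurrent under $\preceq$.

**Theorem 4.1 (Embedding).** *There is an absolute constant $A$ such that the following holds. Let $P$ be a skeleton with $k\le M$, let $D\ge1$, and put*
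$$\Phi=I\cdot(3D)^{-k}\cdot2^{-A\sqrt{kM}}.$$
*There are a cell system of length $D$, computable in time $D^kI^{O(1)}$, and a vector $\mathbf b$ with $b\le3M$ that have this property. If every block of every active thread $i$ is marked independently with probability $2^{-b_i}$, then a concurrent selection of marked blocks exists with probability at least $2^{-b}\Phi$.*

Observe that $\Phi>1$ forces $b>0$, so that some thread is active.

The proof uses three lemmas, which are proved in Appendix A. The first turns ideals into concurrent segments, simultaneously inside many convex sets.

**Lemma 4.1 (Cutting).** *Let $Z_1,\dots,Z_p$ be convex subsets, not necessarily distinct, of a partial order that is partitioned into $h$ chains. For every $D\ge1$, there is a cell system of length $D$ with*
$$\sum_j a_j\ \ge\ (3D)^{-h}\sum_j I(Z_j),$$
*where $a_j$ counts the $\preceq$-antichains whose cells are all contained in $Z_j$. The system is one of $D^h$ candidates, each computable in polynomial time.*

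The second lemma says that, in a set of tuples, all but a few coordinates can be recovered from short colours.

**Lemma 4.2 (Splitting).** *Let $F$ and $S$ be disjoint index sets, let $R\subseteq\prod_{i\in F\cup S}V_i$ be finite and nonempty, and let $m\ge1$ be an integer. There are a partition $S=H'\uplus J$ with $|H'|\le(\log|R|)/m$, colourings $\chi_i:V_i\to[2^m]$ for $i\in J$, and a set $R'\subseteq R$ with $|R'|\ge4^{-|S|}|R|$, such that the following holds. If two tuples of $R'$ agree on $F$ and have the same colours on $J$, then they agree on $J$.*

We say that colourings *separate* a set of tuples if distinct tuples receive distinct tuples of colours. The third lemma converts this property into a statement about random marking.

**Lemma 4.3 (Marking).** *Let $\mathcal A\subseteq\prod_{i\in F}V_i$ be nonempty and separated by colourings $\chi_i:V_i\to[2^{m_i}]$. There are integers $1\le b_i\le m_i+1$, with sum $b\le\log|\mathcal A|+2|F|$, such that the following holds. If each element of each $V_i$ is marked independently with probability $2^{-b_i}$, then some tuple of $\mathcal A$ is fully marked with probability at least*
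$$2^{-b}\,|\mathcal A|\Big/\prod_{i\in F}(2m_i+2).$$

*Proof of Theorem 4.1.* Apply Lemma 4.1 to $P$ with the single convex set $E$. This gives a cell system $Q$ with $I(Q)\ge I/(3D)^k$. Every cell system has at most $I$ antichains, since the first events of their cells form distinct antichains of $P$. We can therefore find $Q$ in time $D^kI^{O(1)}$, by counting the antichains of every candidate.

From now on we work in the partial order $Q$, so segments consist of cells. We proceed in stages, trying segments of doubling length.

**Invariant.** Before each stage, we have disjoint sets $F$ of *finished* threads and $H$ of *pending* threads. Each $i\in F$ has an integer $m_i\ge1$, a set $V_i$ of disjoint segments of length $3m_i$ on thread $i$, and a colouring $\chi_i:V_i\to[2^{m_i}]$. We also have a nonempty set $\mathcal A\subseteq\prod_{i\in F}V_i$ of tuples of pairwise concurrent segments, which the colourings separate.

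For $a\in\mathcal A$, let $Z_a$ be the set of cells on pending threads that are concurrent with every segment of $a$. This set is convex in the order induced on the pending threads. The *weight* is
$$W=\sum_{a\in\mathcal A}I(Z_a).$$
Initially $F=\varnothing$, $H=[k]$, $\mathcal A$ contains only the empty tuple, and $W=I(Q)$.

**Stage $j\ge0$.** Let $m=2^j$ and $h_j=|H|$. Apply Lemma 4.1 to the pending threads, with the sets $Z_a$ and length $3m$. For $i\in H$, let $V_i$ be the resulting set of segments on thread $i$. We obtain at least $(9m)^{-h_j}W$ pairs $(a,x)$, where $x$ is a set of pairwise concurrent segments contained in $Z_a$.

The segments of $x$ lie on different threads. Keep the pairs for which this set of threads takes its most frequent value $S\subseteq H$. They form a set $R\subseteq\prod_{i\in F\cup S}V_i$ with $|R|\ge(18m)^{-h_j}W$. Taking the first cell of each segment maps $R$ injectively to antichains of $Q$, so $|R|\le2^M$.

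Now apply Lemma 4.2. The threads of $J$ become finished, with $m_i=m$. Those of $H'$ stay pending, and those of $H\setminus S$ are dropped. The new $\mathcal A$ is the projection of $R'$ to $F\cup J$.

Two tuples of the new $\mathcal A$ with equal colours agree on $F$ by the invariant, and hence on $J$ by the lemma. So the invariant is maintained. Moreover, the tuples of $R'$ that project to a given $a'$ yield distinct antichains of $Z_{a'}$, by taking the first cells of their segments on $H'$. The new weight is therefore at least
$$|R'|\ \ge\ (72\cdot2^j)^{-h_j}\,W.$$

**Total Loss.** Lemma 4.2 gives $h_{j+1}\le M/2^j$. Thus the process ends with $H=\varnothing$ and $W=|\mathcal A|\le2^M$. For every $j\ge0$,
$$h_j\le\min(k,\,2M/2^j)\le\sqrt{2kM}\cdot2^{-j/2},$$
and so $\sum_j(j+1)h_j=O(\sqrt{kM})$. At most $h_j$ threads finish in stage $j$. Consequently,
$$\frac{|\mathcal A|}{\prod_{i\in F}(2m_i+2)}\ \ge\ \frac{I(Q)}{\prod_j\big(72\cdot2^j\,(2^{j+1}+2)\big)^{h_j}}\ \ge\ I(Q)\cdot2^{-A\sqrt{kM}}$$
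for an absolute constant $A$.

Take the $b_i$ from Lemma 4.3, and set $b_i=0$ outside $F$. Then $b\le M+2k\le3M$. Since $3m_i\ge2b_i-1$, every segment of $V_i$ contains a block. Fix one such block for each segment, and regard the segment as marked when this block is. These marks are independent, and a fully marked tuple of $\mathcal A$ gives a concurrent selection of marked blocks. Lemma 4.3 now yields the claimed probability. ∎

## 5 A Specification That Passes Messages

The twelve tags are the blank $\bot$ and the elements of
$$\Gamma_0=\{\ \#,\ \triangleright,\ \triangleleft,\quad \langle,\ 0,\ 1,\ \rangle,\quad [,\ \bar0,\ \bar1,\ ]\ \}.$$
A *name* is a binary string $u$. Let $\mathsf{send}(u)=\langle u\rangle$ and $\mathsf{recv}(u)=[\bar u]$, where $\bar u$ is $u$ with every bit barred. A *token* is a send, a receive, or one of $\#,\triangleright,\triangleleft$. Let $\mathsf{Token}$ be the set of tokens and $\mathsf{Send}$ the set of sends. Put
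$$\mathsf{Match}=\langle\ [\ (0\bar0+1\bar1)^*\ \rangle\ ].$$
A word of $\mathsf{Match}$ interleaves a send and a receive of the same name. Comparing strings by alternating two copies of the alphabet is a device used by Amarilli and Paperman [2018, Proposition 3.1].

**Definition 5.** $L_\star$ consists of the words that, after erasing blanks, belong to
$$\mathsf{Token}^*\ \triangleright\ (\mathsf{Send}+\mathsf{Match})^*\ \triangleleft\ \Gamma_0^*.$$

**Proposition 5.1.** *$L_\star$ is star-free.*

*Proof.* Consider the natural partial deterministic automata for $\mathsf{Token}^*$ and $(\mathsf{Send}+\mathsf{Match})^*$. In both, the state reached, when defined, is determined by the last two letters read. For the second automaton, note that an unbarred bit or $\rangle$ belongs to a match exactly when it follows $[$ or a barred bit. Hence $u^3$ and $u^4$ act identically for every word $u$, and both languages are star-free [Schützenberger 1965]. Star-free languages are closed under concatenation and inverse morphisms. ∎

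**Protocol Taggings.** Fix a cell system and a nonzero vector $\mathbf b$, and number the active threads $1,\dots,r$. All names have the same length. We reserve distinct control names $\mathit{in}_i$ and $\mathit{out}_i$ for $2\le i\le r$.

A *body* is an optional $\#$, followed by sends and receives of non-control names in strictly increasing lexicographic order. In a *protocol tagging*, every block carries a word of the form
$$\begin{array}{ll}
\#\ \ \triangleright\ \ \mathsf{recv}(\mathit{in}_2)\ \ \mathit{body}\ \ \mathsf{recv}(\mathit{out}_2)\ \ \triangleleft&\text{on thread }1,\\[2pt]
\#\ \ \mathsf{send}(\mathit{in}_i)\ \ \mathsf{recv}(\mathit{in}_{i+1})\ \ \mathit{body}\ \ \mathsf{recv}(\mathit{out}_{i+1})\ \ \mathsf{send}(\mathit{out}_i)\quad&\text{on thread }i>1.
\end{array}$$
Thread $r$ omits the two control receives. Bodies may differ between blocks, but each name is received on at most one thread. Every token lies within one cell, and all other events are blank.

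A selection is *successful* if none of its bodies contains $\#$, and every name received in one of its bodies is sent in another.

**Lemma 5.1.** *Let $\tau$ be a protocol tagging.*

1. *If no selection is successful, then $\tau$ is negative.*
2. *If some concurrent selection is successful, then $\tau$ is positive.*

*Proof.* (1) Suppose that an interleaving of thread prefixes spells a word of $L_\star$. Erase blanks, and factor the word according to Definition 5, up to the displayed $\triangleleft$. We claim that each factor is either a whole token of one thread, or a match of a whole send and a whole receive from two different threads.

Assume inductively that every thread is at a token boundary when the factor begins. The claim is clear for one-letter tokens. A thread at a boundary cannot supply a bit or a closing bracket. So the thread that opens a send or a receive factor supplies all of it. In a match, the two opening brackets come from different threads. The first thread supplies all unbarred bits and $\rangle$, and the second supplies the rest. In each case, all threads are at a boundary again afterwards.

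Call the part from the displayed $\triangleright$ to the displayed $\triangleleft$ the *window*. It contains no $\#$, so the tokens that a thread contributes to it lie in a single block. Only thread 1 has $\triangleright$ and $\triangleleft$. Hence the window contains the whole word of a block of thread 1, apart from its initial $\#$.

Suppose the same holds for thread $i<r$. Its two control receives must be matched in the window, and only thread $i+1$ sends these names. So the same holds for thread $i+1$. We obtain a selection whose bodies lie in the window. These bodies contain no $\#$, and each of their receives is matched by a send in another of them. The selection is successful.

(2) Let $B_1,\dots,B_r$ be a successful concurrent selection. We list the non-blank events in three parts.

- The first part lists the cells that precede the selected blocks on their threads. It does so one cell at a time, in an order extending $\preceq$. It spells a word of $\mathsf{Token}^*$.
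- The second part interleaves the selected blocks. Output their initial $\#$'s, then $\triangleright$, and then match $\mathit{in}_2,\dots,\mathit{in}_r$. Next, go through the names in the bodies in increasing order. For each name, match its receive, if there is one, with one of its sends, and output its other sends whole. Finally, match $\mathit{out}_r,\dots,\mathit{out}_2$ and output $\triangleleft$.
- The third part lists the remaining non-blank events in an order extending $\le$.

The list spells a word of $L_\star$. Each part respects $\le$. For the second part, this is because events of different selected blocks are incomparable.

Suppose now that $e<e'$, with $e$ in a later part than $e'$. The cell $\kappa$ of $e$ lies in or after some $B_i$, and the cell $\kappa'$ of $e'$ lies in or before some $B_j$. We have $i\ne j$, because the list respects each thread. Since $\kappa\preceq\kappa'$, the first cell of $B_i$ is below the last cell of $B_j$. This contradicts concurrency. By Proposition 2.1, the list extends to a linearization, and the added events are blank. ∎

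## 6 Proofs of the Lower Bounds

### 6.1 Conditional Lower Bounds

*Proof of Theorem 3.1.* Suppose that a predictor runs in time $T=O(I^{1-\epsilon}/\gamma(k))$, where we may assume $\epsilon<1$. Since $T\ge1$, we have $\gamma(k)=O(I^{1-\epsilon})$. Thus $k\log\log(k+1)=O(M)$, which implies $k=o(M)$ as $M\to\infty$.

**Parameters.** Fix a small constant $\eta>0$, depending only on the family and the predictor. Given a $q$-CNF on $N$ variables, with $N$ large, construct a skeleton of the family with $\eta N\le M=O(\eta N)$. We take $\eta$ small enough that $3M\le N$.

Apply Theorem 2.1 with $\delta=\epsilon\eta/2$. Each resulting formula has at most $cN$ clauses. So $\ell=\lceil\log(cN+2k)\rceil$ bits suffice to give distinct names to its clauses and to the control messages. Apply Theorem 4.1 with $D=(c+5)(\ell+2)=O(\log M)$. Since
$$\log M\le\log(k+1)\cdot\big(1+\log(M/k)\big),$$
we have $(3D)^k\le\gamma(k)\,2^{O(\sqrt{kM})}=\gamma(k)\,2^{o(N)}$. Therefore
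$$\Phi\ \ge\ \frac{I}{\gamma(k)}\,2^{-o(N)}\ >\ 1 .$$
We do not compute the vector $\mathbf b$ of Theorem 4.1. Instead, we try all nonzero vectors with sum at most $3M$. There are at most $(4eM/k)^k=2^{o(N)}$ of them.

**Reduction.** Let $\varphi$ be one of the sparse formulas and $\mathbf b$ a candidate vector. Give $b_i$ variables to each active thread $i$, disjointly. A *trial* proceeds as follows.

Assign the other $N-b$ variables at random, and delete the clauses that they satisfy. Reject if some remaining clause has no unassigned variable. Otherwise, the *owner* of a remaining clause is the first thread that holds one of its variables.

For each block of each active thread $i$, independently draw a uniform assignment $z$ to the variables of $i$. The body of this block contains, for each remaining clause $u$ with a variable of $i$:

- $\mathsf{recv}(u)$, if $i$ owns $u$ and $z$ does not satisfy $u$;
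- $\mathsf{send}(u)$, if $i$ does not own $u$ and $z$ satisfies $u$.

The word of the block has at most $cb_i+5$ tokens, and each of its $b_i$ cells has room for $c+5$ tokens. We thus obtain a protocol tagging. Run the predictor on it, with error reduced to $2^{-3N}$ by $O(N)$ repetitions.

We perform $\lceil3\cdot2^N/\Phi\rceil$ trials for each pair $(\varphi,\mathbf b)$, and accept if any trial accepts.

**Correctness.** A selection is successful iff its assignments satisfy every remaining clause. If the input is unsatisfiable, then every tagging that we produce is negative, by Lemma 5.1(1).

Otherwise, fix a satisfying assignment of some $\varphi$, and consider the vector $\mathbf b$ of Theorem 4.1. With probability $2^{-(N-b)}$, a trial guesses the $N-b$ outside variables correctly. Mark a block if its assignment agrees with the satisfying one. Blocks of thread $i$ are then marked independently with probability $2^{-b_i}$. By Theorem 4.1 and Lemma 5.1(2), the trial produces a positive tagging with probability at least $2^{-N}\Phi$. Some trial therefore does so with probability at least $1-e^{-3}$. The probability that any amplified call errs is $o(1)$.

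**Time Complexity.** Constructing the skeleton, preprocessing it and finding the cell system take time $2^{O(\eta N)+o(N)}$. The constant in $O(\eta N)$ does not depend on $q$, so this time is $O(2^{N/2})$ for small $\eta$.

We generate taggings on demand, drawing the assignment of a block when the predictor first reads one of its tags. After each run, we undo the predictor's writes to memory. A trial thus costs $T\cdot N^{O(1)}$, even if $T<n$. All trials together take time
$$2^{\delta N+o(N)}\cdot\frac{2^N}{\Phi}\cdot T\ \le\ 2^{N+\delta N-\epsilon M+o(N)}\ \le\ 2^{(1-\epsilon\eta/2)N+o(N)}.$$
Since $\epsilon\eta$ does not depend on $q$, this contradicts SETH. ∎

*Proof of Theorem 3.2.* Suppose that infinitely many skeletons have such a circuit. Along these skeletons, $M\to\infty$ and again $k=o(M)$. For each of them, take $N=\lceil3M\rceil$ and use the reduction above, with the cell system and $\mathbf b$ hard-wired.

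Choose $\delta\le\epsilon/6$ so small that sparsification has circuits of size $O(2^{N/2})$. Multiply the number of trials by $N^{O(1)}$. A union bound then gives one choice of random bits that works for all $2^{N^{O(1)}}$ inputs. A predictor of size $T$ reads at most $T$ tags, and each tag is computed from the sparse formula by a circuit of size $N^{O(1)}$.

For every $q$, we thus obtain circuits for $q$-SAT of size $2^{(1-\epsilon/6)N+o(N)}$ for infinitely many $N$. This contradicts non-uniform SETH. ∎

### 6.2 An Unconditional Lower Bound

*Proof of Theorem 3.3.* We may assume that $\epsilon<1$ and that $I$ is large. Fix an integer $s>6k/\epsilon$, and let $\beta=\lceil3M/s\rceil$ and $v=2^\beta$. From a monotone circuit of size $T$ for $f_P$, we build one that detects $s$-cliques in graphs on $v$ vertices.

Apply Theorem 4.1 with $D=\Theta(v\log v)$, large enough for each word below to fit in one cell. Then $\Phi=I/v^{k+o(1)}>1$.

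**Reduction.** A candidate clique is a sequence $(z_1,\dots,z_s)$ of vertices, whose indices we call *slots*. Give $s_i=\lfloor b_i/\beta\rfloor$ slots to each active thread $i$, disjointly. This is possible because $b\le s\beta$. The remaining *spare* slots are also held by thread 1.

A trial draws one random vertex for each spare slot, shared by all blocks of thread 1. It also draws, independently for each block of thread $i$, random vertices for the $s_i$ other slots of that thread.

Names encode tuples $(p,p',w,\theta)$, where $p$ and $p'$ are slots, $w$ is a vertex, and $\theta$ is the last bit of the name. The body of a block with vertices $z_p$ is as follows.

- It begins with an event at which $\#$ is always allowed. The blank is allowed there iff the vertices in the slots of the block are pairwise adjacent.
- For each slot $p$ that it holds and each slot $p'$ that it does not, it receives $(p,p',z_p,1)$.
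- For each slot $p'$ that it holds, each slot $p$ that it does not, and each vertex $w$, it sends $(p,p',w,\theta)$. Here $\theta=0$ is always allowed, and $\theta=1$ is allowed iff $w$ is adjacent to $z_{p'}$.

At every other event, only the tag prescribed by the protocol is allowed. For a fixed trial, each input $y_{e,a}$ is thus a constant or a conjunction of at most $s^2$ edge variables. So the trial gives a monotone circuit of size $O(T)$ in the edge variables.

**Correctness.** Every allowed tagging is a protocol tagging, and the vertices of a successful selection are pairwise adjacent. By Lemma 5.1(1), the circuit of a trial accepts only graphs with an $s$-clique.

Say that a trial *covers* a sequence of vertices if some concurrent selection carries it. If a covered sequence is a clique, choose the blank and $\theta=1$ wherever they are allowed. The selection is then successful, and the circuit accepts by Lemma 5.1(2).

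Now fix a sequence. Since $\beta\sum_is_i\ge b-k\beta$, the spare slots agree with it with probability at least $2^bv^{-s-k}$. A block of thread $i$ agrees with it on the other slots with probability $v^{-s_i}\ge2^{-b_i}$. By Theorem 4.1, a trial covers the sequence with probability at least $\Phi v^{-s-k}$. By a union bound, some list of $v^{s+2k+o(1)}/I$ trials covers all $v^s$ sequences. The disjunction of their circuits detects $s$-cliques.

**Circuit Size.** Theorem 2.2 gives $T\cdot v^{s+2k+o(1)}/I\ge v^{s-o(1)}$. Since $v\le2I^{3/s}$, we conclude that $T\ge I^{1-6k/s-o(1)}$, which is $\Omega(I^{1-\epsilon})$. ∎

## 7 Beating the Number of Ideals with Many Threads

Our reduction spends a logarithmic number of events on each name. We now show that this cost is inherent. When threads meet at a barrier after every $o(\log k)$ events, most of them carry the same word as many others, and a monitor can exploit this symmetry.

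**Theorem 7.1.** *For every $c>0$, there is a constructible family of skeletons with*
$$k=(c+o(1))\frac{\log n}{\log\log\log n}\qquad\text{and}\qquad I=n^{1+c+o(1)}$$
*on which predictive monitoring against any fixed regular language, over any fixed set of tags, can be solved in time $O(n)$.*

*Proof.* For large $p$, choose $k=(c+o(1))\log p/\log\log\log p$, and let $\ell=\lceil\log k/\log\log k\rceil$. The skeleton has $p$ rounds. In each round, each of the $k$ threads performs $\ell$ events. Events of different threads in the same round are incomparable, and every event of a round precedes every event of the next.

We have $n=pk\ell=p^{1+o(1)}$ and $I=p((\ell+1)^k-1)+1$. Since $k\log(\ell+1)=(c+o(1))\log p$, we get $I=n^{1+c+o(1)}$. The family is constructible whenever $k$ is computable from $p$ in polynomial time, and this can be arranged for every computable $c$. Constructibility in the statement is to be understood with this restriction on $c$; all the other claims hold for every real $c>0$.

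Fix an automaton over $g\ge2$ tags. Let $\mu$ be a multiset of $k$ words, each of length at most $\ell$. Let $R_\mu$ be the set of pairs of states that are connected by some interleaving of these words. There are at most $g^{\ell+1}=k^{o(1)}$ such words, and hence at most $(k+1)^{g^{\ell+1}}=2^{k^{o(1)}}$ multisets.

We tabulate all the relations $R_\mu$ in order of total length, by choosing the word that supplies the first letter. This takes time $2^{k^{o(1)}}=n^{o(1)}$. We store them in a trie indexed by the multiplicities of the words.

For each round, the monitor counts how many threads carry each word, looks up $R_\mu$, and applies it to its current set of states. This takes time $O(k\ell)$ per round, and $O(n)$ in total. ∎

On these skeletons, $\gamma(k)=n^{c+o(1)}$, so the running time is $I^{1+o(1)}/\gamma(k)$. Take $c$ rational, and fix $\delta>0$. For small $\epsilon>0$, we have $n=O(I^{1-\epsilon}/\gamma(k)^{1-\delta})$. Hence the conclusion of Theorem 3.1 becomes false if $\gamma(k)$ is replaced by $\gamma(k)^{1-\delta}$. Since $c$ can be arbitrarily small, the range of $k$ in Corollary 3.1 cannot be extended to any constant multiple of $\log n/\log\log\log n$.

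## 8 Related Work

Dynamic programming over the prefixes of a trace is due to Bertoni et al. [1989]. Avellone and Goldwurm [1998] give an algorithm whose time is proportional to the number of prefixes, and analyse its average case. The same lattice underlies global predicate detection [Cooper and Marzullo 1991] and predictive safety analysis [Sen et al. 2006].

The closest lower bound is that of Ang and Mathur [2024a]. It treats a constant number $k$ of unsynchronized threads, using a language over $3k$ letters that depends on $k$. Amarilli and Paperman [2018] study linearizations of labelled partial orders under a fixed regular constraint. They prove NP-hardness for languages as simple as $(ab)^*$, with the order as part of the input. Farzan and Mathur [2026] prove space lower bounds for reorderings that subsume trace equivalence. In each of these works, the proof chooses the causal order. To our knowledge, no earlier lower bound for this problem matches the number of ideals of an arbitrary prescribed order.

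Choudhury et al. [2026] derive tight monotone lower bounds for $k$ orthogonal vectors from the theorem of Alon and Boppana. Their problem corresponds to unsynchronized threads. Section 6.2 takes the same route from cliques, and uses Theorem 4.1 to reach every skeleton.

Lower bounds for every fixed structure are in the spirit of Marx's [2010] results on constraint satisfaction, and of universal optimality [Haeupler et al. 2021]. Our proofs also borrow familiar tools. The choice of $H'$ in Lemma 4.2 is a density-restoring step, as used for lifting theorems [Göös et al. 2017] and sunflowers [Alweiss et al. 2021]. Its random colouring is the binning argument of Slepian and Wolf [1973].

## 9 Conclusions

We have asked how much a predictive monitor for regular specifications can gain from knowing how threads synchronize. Under SETH, on constructible families with $o(\log n/\log\log\log n)$ threads, it gains no polynomial factor over enumerating the ideals. For specifications that read only tags, this bound on the number of threads is exact. Below it, faster monitors must restrict the specification, as pattern languages do, restrict the tags that can occur, or give up some trace equivalent reorderings.

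Several questions remain. Above the threshold, our bounds leave a gap of about $\gamma(k)$. Theorem 7.1 shows that the lower end is attained, but we do not know which parameter gives the complexity of each skeleton. Theorem 3.3 is proved only for a constant number of threads. Finally, it would be interesting to know which simpler specifications, such as $(ab)^*$ with a blank tag, are hard on every skeleton.

## A Proofs from Section 4

*Proof of Lemma 4.1.* Let $C_1,\dots,C_h$ be the chains. Choose residues $\rho_1,\dots,\rho_h$ modulo $D$ uniformly and independently. Call an ideal $X$ *aligned* if $|X\cap C_i|\equiv\rho_i\pmod D$ for every $i$. Each ideal is aligned with probability $D^{-h}$.

Let $U_j$ be the set of elements outside $Z_j$ that lie below some element of $Z_j$. By convexity, $U_j$ is an ideal. The map $Y\mapsto U_j\cup Y$ sends the ideals of $Z_j$ injectively to ideals of the whole order. Let $\mathcal X_j$ be the set of aligned ideals in its image. By averaging, we can fix the residues so that
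$$\sum_j|\mathcal X_j|\ \ge\ D^{-h}\sum_jI(Z_j).$$

Cut $C_i$ after its $x$-th element, for every $x\equiv\rho_i\pmod D$. The resulting *pieces* have length $D$, except possibly the first and last piece of each chain. Draw an arc from one piece to another if some element of the first is below some element of the second. Choose one representative piece from each strongly connected component, and order the representatives by reachability.

An aligned ideal is a union of pieces that is closed under predecessors. It is therefore a downward closed union of components. Fix $j$ with $\mathcal X_j\ne\varnothing$, and let $X_0=\bigcap\mathcal X_j$, which contains $U_j$. For $X\in\mathcal X_j$, the set $X\setminus X_0$ is a union of components and is contained in $Z_j$. Its maximal components determine $X$, because $X$ is the union of $X_0$ and their downward closure. Thus there are at least $|\mathcal X_j|$ antichains of representatives contained in $Z_j$.

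The cells are the representatives of length $D$, and $\preceq$ is reachability. An antichain has at most one piece on each chain. So an antichain of representatives is determined by its cells and one of three options per chain: the short first piece, the short last piece, or neither. Hence $a_j\ge3^{-h}|\mathcal X_j|$. With a fixed rule for choosing representatives, the cell system depends only on the residues. ∎

*Proof of Lemma 4.2.* For $x\in R$ and $T\subseteq S$, let $\nu_T(x)$ be the number of tuples of $R$ that agree with $x$ outside $T$. Let $T(x)$ be a set that maximizes $\nu_T(x)\,2^{-m|T|}$. Comparing with $T=\varnothing$ gives $2^{m|T(x)|}\le|R|$.

Let $H'$ be the most frequent value of $T(x)$, and put $J=S\setminus H'$. Let $G=\{x\in R:T(x)=H'\}$, so that $|G|\ge2^{-|S|}|R|$.

Colour each element of each $V_i$, $i\in J$, uniformly and independently. Put two tuples in the same *class* if they agree on $F$ and have the same colours on $J$. Let $K(x)$ be the size of the class of $x$. Group the tuples that agree with $x$ on $F$ by the set $T\subseteq J$ of coordinates of $J$ on which they differ from $x$. For $x\in G$, the choice of $T(x)$ gives
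$$\mathbb E[K(x)]\ \le\ \sum_{T\subseteq J}\nu_{H'\cup T}(x)\,2^{-m|T|}\ \le\ 2^{|S|}\,\nu_{H'}(x).$$

From each class, keep a largest subset of tuples that agree on $J$. Let $R'$ be the union of these subsets. It has the required agreement property. The subset kept from a class has size $\max_x\nu_{H'}(x)$ over that class, which is at least the average of $\nu_{H'}(x)$ over the class. By Jensen's inequality,
$$\mathbb E\,|R'|\ \ge\ \sum_{x\in R}\mathbb E\Big[\frac{\nu_{H'}(x)}{K(x)}\Big]\ \ge\ \sum_{x\in G}\frac{\nu_{H'}(x)}{\mathbb E[K(x)]}\ \ge\ 4^{-|S|}|R|.$$
Some choice of colourings attains this bound. ∎

*Proof of Lemma 4.3.* Let $\mathcal C$ be the set of colour tuples of $\mathcal A$, so that $|\mathcal C|=|\mathcal A|$. Order $F$ arbitrarily. For $x\in\mathcal C$, consider the tuples of $\mathcal C$ that agree with $x$ before coordinate $i$. Let $p_i(x)$ be the fraction of them that also agree with $x$ at $i$. Then $\prod_ip_i(x)=1/|\mathcal C|$. Put
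$$b_i(x)=1+\min\big(m_i,\ \lceil\log(1/p_i(x))\rceil\big).$$
We have $1\le b_i(x)\le m_i+1$ and $\sum_ib_i(x)\le\log|\mathcal A|+2|F|$.

Let $(b_i)$ be the most frequent value of this vector, and let $\mathcal C'$ be the set of tuples that attain it. Then $|\mathcal C'|\ge|\mathcal A|/\prod_i(m_i+1)$. Within $\mathcal C'$, each prefix has at most $2^{b_i-1}$ continuations at coordinate $i$. Indeed, either $b_i-1=m_i$, or every continuation has $p_i\ge2^{-(b_i-1)}$.

First, mark *colours*: mark each colour of coordinate $i$ independently with probability $2^{-b_i}$. For $x\in\mathcal C'$, consider the event that, for every $i$, the colour $x_i$ is marked and no other continuation in $\mathcal C'$ of the prefix of $x$ before $i$ is marked. This event has probability at least $\prod_i(2^{-b_i}/2)$. The events of distinct tuples are disjoint, as one sees at the first coordinate where they differ. So, if elements inherit the marks of their colours, some tuple of $\mathcal A$ is fully marked with probability at least $|\mathcal C'|\,2^{-b-|F|}$. This is at least the claimed bound.

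Now switch to independent marks on *elements*, one coordinate $i$ at a time. Condition on the marks in all other coordinates. A fully marked tuple then exists iff some element of a certain set $Y\subseteq V_i$ is marked. Before the switch, this has probability $1-(1-2^{-b_i})^{|\chi_i(Y)|}$. After the switch, it has probability $1-(1-2^{-b_i})^{|Y|}$, which is no smaller. ∎
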